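\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\Lb}{\mathbb{L}_{1,b}(\PC)}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\ca}{ca}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\sgn}{sgn}

\title{Semistatic robust utility duality and robust integral functionals
via Young measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

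\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Owari's duality theorem for robust utility
maximisation with semistatic strategies, and of his Rockafellar-type
theorem for robust integral functionals on bounded continuous functions.
A model and a density with respect to it are replaced by a single object,
the joint law of the state and the density. The dual problem is linear in
this law and has compact sublevel sets. Both theorems then follow from one
separation argument in $\R^n$ and one conditional expectation. The utility
function need only be concave and strictly increasing.
\end{abstract}

\section{Introduction}

Our subject is a pair of duality theorems due to Owari \cite{Ow}. The first
one \cite[Th.~2.8]{Ow} deals with the \emph{robust integral functional}
\[
  I_{\varphi,\PC}(f)=\sup_{P\in\PC}\E_P[\varphi(\cdot,f)],\qquad f\in C_b(\Omega),
\]
where $\varphi$ is a convex integrand on a Polish space $\Omega$ and $\PC$ is
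a weakly compact convex set of probabilities, possibly non-dominated. It
says that $I_{\varphi,\PC}$ is Mackey continuous and that its conjugate is a
robust divergence. The second one \cite[Th.~3.1]{Ow} is the duality
\begin{equation}\label{eq:intro}
  \sup_{g}\inf_{P\in\PC}\E_P[U(x+g-\Psi)]
  =\min_{\lambda>0,\,Q\in\MC_\mu}
  \bigl(J_{V,\PC}(\lambda Q)-\lambda\E_Q[\Psi]+\lambda x\bigr).
\end{equation}
Here $g$ ranges over the gains of \emph{semistatic strategies}, $\Psi$ is an
exotic option, $\MC_\mu$ is the set of martingale measures with prescribed
marginals, and $J_{V,\PC}$ is the robust divergence associated with the
conjugate $V$ of the utility $U$.

The proof in \cite{Ow} has three stages. Mackey continuity is obtained by
passing to the norm dual of $C_b(\Omega)$, eliminating the functionals that
are not measures, and applying the Moreau--Rockafellar theorem. The
conjugate is computed from a minimax theorem on $\PC$, Rockafellar's theorem
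on $L_\infty$ \cite{Ro}, measurable selection, and the theorems of Lusin and
Tietze. Finally, \eqref{eq:intro} is derived by Fenchel duality for the
static positions and a second minimax theorem for the dynamic ones.

We replace these stages by one argument. Let $\pi$ range over the laws of
pairs $(X,Y)$ in $\Omega\times\R$ such that the law of $X$ belongs to $\PC$.
Young's inequality and its case of equality give
\[
  -I_{\varphi,\PC}(g)=\inf_\pi\E_\pi[\varphi^*(X,Y)-Yg(X)].
\]
The expectation is affine in both $\pi$ and $g$, and its sublevel sets in
$\pi$ are compact by Prokhorov's theorem. So an infimum over $\pi$ can be
exchanged with a supremum over $g$. The optimal $\pi$ contains the whole dual
solution: the model is the law of $X$, and the density is $\E_\pi[Y\mid X]$.
In particular, countable additivity and absolute continuity hold by
construction, and no variational formula for the divergence has to be
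established beforehand.

Section~\ref{sec:int} carries this out for a general vector space of
continuous functions $g$ (Proposition~\ref{prop:main}). The choice
$C_b(\Omega)$ gives the conjugate formula of the first theorem, and Mackey
continuity follows from a direct estimate. In Section~\ref{sec:util} we choose the space of gains and
obtain \eqref{eq:intro}, without using the first theorem. The hypotheses are
those of \cite{Ow}, up to a misprinted sign (Remark~\ref{rem:sign}), except
that strict concavity, differentiability and the Inada conditions are
dropped.

\paragraph{Related literature.}
We know of no proof of the two theorems other than that in \cite{Ow}. The
closest earlier duality is \cite[Th.~1.1]{BCK}, for dynamic trading and a
utility bounded above, with $\lambda=0$ allowed in the dual. Like the
semistatic hedging dualities of \cite{CKT}, it rests on a representation
theorem for increasing convex functionals; in \cite{BCK} this is proved with
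the Hahn--Banach, Daniell--Stone and Banach--Alaoglu theorems. Finitely many
static options are treated in \cite{BZ} for utilities on the half-line, and
in \cite{Bar} for the exponential utility.

The devices we use are classical, and our contribution is to combine them
for this problem. Replacing a function by a measure on its graph goes back
to Young \cite{Yo}. The sequence ``tightness, lower semicontinuity,
barycentre'' is standard in the theory of Young measures \cite{Bal}; see
\cite[Sec.~5.4]{AGS} for the case where the first marginal varies. The
exchange of infimum and supremum is a minimax argument of Fan's type
\cite{Fan}, which we write out, and \cite{BHP} applies a minimax theorem to
transport plans to prove martingale transport duality. The relation between
Mackey continuity and compactness on the dual side is due to Moreau
\cite{Mo}. From \cite{Ow} we borrow the majorants $\beta_n$ of
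Section~\ref{sec:proofint} and the argument that excludes $\lambda=0$ in
\eqref{eq:intro}.

\section{Robust Integral Functionals}\label{sec:int}

\subsection{Preliminaries}

For a Polish space $E$, let $\ca(E)$ and $\Prob(E)$ be the sets of finite
signed Borel measures and of Borel probabilities. They carry the weak
topology $\sigma(\ca(E),C_b(E))$, and we write $\nu(f)=\int f\,d\nu$. The
Mackey topology $\tau(C_b(E),\ca(E))$ is that of uniform convergence on
weakly compact absolutely convex subsets of $\ca(E)$. A set
$\Lambda\subset\ca(E)$ is \emph{tight} if
$\inf_K\sup_{\nu\in\Lambda}|\nu|(K^c)=0$, where $K$ ranges over the compact
sets. We abbreviate lower and upper semicontinuous by lsc and usc. Two
textbook facts will be used.

\begin{lemma}[Prokhorov; {\cite[Sec.~8.6]{Bo}}]\label{lem:prok}
A tight subset of $\ca(E)$ that is bounded in total variation has weakly
compact closure. A weakly compact subset of $\Prob(E)$ is tight.
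\end{lemma}

\begin{lemma}[Portmanteau; {\cite[Sec.~8.2]{Bo}}]\label{lem:port}
If $c:E\to(-\infty,\infty]$ is lsc and bounded below, then
$\pi\mapsto\E_\pi[c]$ is lsc on $\Prob(E)$.
\end{lemma}

\subsection{The functionals}

Fix a Polish space $\Omega$ and a set $\PC\subset\Prob(\Omega)$ such that
\begin{equation}\label{eq:P}
  \PC\text{ is nonempty, convex and weakly compact.}
\end{equation}
Let $\Lb$ be the set of Borel functions $\xi$ with
$\lim_n\sup_{P\in\PC}\E_P[|\xi|\ind_{\{|\xi|>n\}}]=0$. This is a vector
space. Along with $\xi$ it contains every Borel function dominated by
$|\xi|$, and its elements satisfy $\sup_{P\in\PC}\E_P[|\xi|]<\infty$.

\begin{assumption}\label{as:phi}
The function $\varphi:\Omega\times\R\to\R$ is convex in $x\in\R$ and usc in
$\omega\in\Omega$. Moreover, $\varphi(\cdot,x)^+\in\Lb$ for every $x\in\R$,
and $\sup_{P\in\PC}\E_P[\varphi(\cdot,0)^-]<\infty$.
\end{assumption}

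Being Borel in $\omega$ and continuous in $x$, such a $\varphi$ is jointly
Borel. Its conjugate
\[
  \varphi^*(\omega,y):=\sup_{x\in\R}\bigl(xy-\varphi(\omega,x)\bigr)
\]
is \emph{jointly lsc}, as a supremum of lsc functions of $(\omega,y)$. We
have Young's inequality
\begin{equation}\label{eq:young}
  xy\le\varphi(\omega,x)+\varphi^*(\omega,y),
\end{equation}
with equality when $y$ is the right derivative $\varphi'_+(\omega,x)$, which
is a finite Borel function of $(\omega,x)$. As
$\varphi^*\ge-\varphi(\cdot,0)$, we can define, for $\nu\in\ca(\Omega)$,
\begin{equation}\label{eq:J}
  J_{\varphi^*}(\nu|P):=
  \begin{cases}
    \E_P[\varphi^*(\cdot,d\nu/dP)]&\text{if }\nu\ll P,\\
    +\infty&\text{otherwise,}
  \end{cases}
  \qquad
  J_{\varphi^*,\PC}(\nu):=\inf_{P\in\PC}J_{\varphi^*}(\nu|P).
\end{equation}

Call a vector space $\GC$ of continuous real functions on $\Omega$
\emph{admissible} if
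\[
  \varphi(\cdot,g+x)^+\in\Lb\qquad\text{for all }g\in\GC,\ x\in\R.
\]
By convexity, $\varphi(\cdot,g)\ge2\varphi(\cdot,0)-\varphi(\cdot,-g)$. Hence
$\varphi(\cdot,g)\in L_1(P)$ for $g\in\GC$ and $P\in\PC$, and
\[
  I_{\varphi,\PC}(g):=\sup_{P\in\PC}\E_P[\varphi(\cdot,g)]
\]
is a finite convex function on $\GC$. In this section we shorten
$I_{\varphi,\PC}$ and $J_{\varphi^*,\PC}$ to $I$ and $J$.

\subsection{Two Duality Results}

Everything in this paper is derived from the following statement, in which
$\min\emptyset=+\infty$.

\begin{proposition}[Duality on a subspace]\label{prop:main}
Suppose \eqref{eq:P} and Assumption~\ref{as:phi}. If $\GC$ is admissible and
$\ell:\GC\to\R$ is linear, then
\begin{equation}\label{eq:main}
  \sup_{g\in\GC}\bigl(\ell(g)-I(g)\bigr)
  =\min\bigl\{J(\nu):\ \nu\in\ca(\Omega),\ \GC\subset L_1(|\nu|),\
  \nu|_{\GC}=\ell\bigr\}.
\end{equation}
\end{proposition}

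Its first consequence is the robust Rockafellar theorem.

\begin{theorem}[{\cite[Th.~2.8]{Ow}}]\label{thm:rock}
Suppose \eqref{eq:P} and Assumption~\ref{as:phi}. Then $I$ is finite and
$\tau(C_b(\Omega),\ca(\Omega))$-continuous on $C_b(\Omega)$, and
\begin{align}
  J(\nu)&=\sup_{f\in C_b(\Omega)}\bigl(\nu(f)-I(f)\bigr),
     &&\nu\in\ca(\Omega),\label{eq:conj}\\
  I(f)&=\max_{\nu\in\ca(\Omega)}\bigl(\nu(f)-J(\nu)\bigr),
     &&f\in C_b(\Omega).\label{eq:max}
\end{align}
\end{theorem}

\subsection{Proofs of Proposition~\ref{prop:main} and Theorem~\ref{thm:rock}}
\label{sec:proofint}

Let $(X,Y)$ be the coordinates on $\Omega\times\R$. Functions on $\Omega$ are
also viewed as functions of $X$. Put
\[
  \Pi:=\{\pi\in\Prob(\Omega\times\R):\pi\circ X^{-1}\in\PC\},
  \qquad c_g:=\varphi^*(X,Y)-Yg(X),\quad g\in\GC.
\]
The set $\Pi$ is convex and closed, and each $c_g$ is lsc. Taking $x=g$ and
$x=g\pm h$ in \eqref{eq:young}, we get
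\begin{align}
  c_g&\ge-\varphi(\cdot,g),\label{eq:low}\\
  c_g&\ge|Yh|-\varphi(\cdot,g+h)^+-\varphi(\cdot,g-h)^+,
  \qquad h\in\GC\cup\{1\}.\label{eq:coer}
\end{align}
In particular, $\E_\pi[c_g]\in(-\infty,\infty]$ is well defined for
$\pi\in\Pi$.

\begin{lemma}\label{lem:lift}
For each $g\in\GC$, the function $\pi\mapsto\E_\pi[c_g]$ on $\Pi$ has infimum
$-I(g)$ and compact sublevel sets. If it is finite at $\pi$, then $Y$,
$\varphi^*(X,Y)$ and all $Yh$, $h\in\GC$, are $\pi$-integrable.
\end{lemma}

\begin{proof}
The infimum is at least $-I(g)$ by \eqref{eq:low}. Equality holds in
\eqref{eq:low} on the graph of $\omega\mapsto\varphi'_+(\omega,g(\omega))$,
and each $P\in\PC$ is the first marginal of a probability carried by this
graph. So the infimum equals $-I(g)$.

Next, \eqref{eq:low} gives
$c_g\le c_g\vee(-n)\le c_g+(\varphi(\cdot,g)-n)^+$, and
$\varepsilon_n:=\sup_{P\in\PC}\E_P[(\varphi(\cdot,g)-n)^+]$ tends to $0$ by
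admissibility. Therefore
\[
  \E_\pi[c_g]=\sup_n\bigl(\E_\pi[c_g\vee(-n)]-\varepsilon_n\bigr),
  \qquad\pi\in\Pi,
\]
which is lsc by Lemma~\ref{lem:port}. On a sublevel set, $\E_\pi[|Y|]$ is
bounded by \eqref{eq:coer} with $h=1$, while the laws of $X$ lie in the tight
set $\PC$. The sublevel set is thus tight and closed, hence compact.

The last assertion follows from \eqref{eq:coer} and
$\varphi^*(X,Y)=c_g+Yg$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $v>-\infty$ be the left side of \eqref{eq:main}. If $\nu$ meets the
constraints on the right, then integrating \eqref{eq:young} gives
$\ell(g)\le\E_P[\varphi(\cdot,g)]+J_{\varphi^*}(\nu|P)$ for all $g\in\GC$ and
$P\in\PC$, so $v\le J(\nu)$. It remains to find such a $\nu$ with
$J(\nu)\le v$ when $v<\infty$.

Put $F(\pi,g):=\ell(g)+\E_\pi[c_g]$ and
$\Pi_0:=\{\pi\in\Pi:\E_\pi[c_0]<\infty\}$. By Lemma~\ref{lem:lift}, $\Pi_0$
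is nonempty, $F(\pi,\cdot)\equiv\infty$ for $\pi\in\Pi\setminus\Pi_0$, and
\begin{equation}\label{eq:F}
  F(\pi,g)=\E_\pi[\varphi^*(X,Y)]+\ell(g)-\E_\pi[Yg],\qquad\pi\in\Pi_0.
\end{equation}
So $F$ is finite and affine in each variable on the convex set
$\Pi_0\times\GC$. The lemma also shows that
$\inf_{\pi\in\Pi_0}F(\pi,g)=\ell(g)-I(g)\le v$ for every $g\in\GC$.

\emph{Separation.} Let $a>v$ and $g_1,\dots,g_n\in\GC$. We claim that the
convex set
\[
  \{(F(\pi,g_1),\dots,F(\pi,g_n)):\pi\in\Pi_0\}\subset\R^n
\]
meets $(-\infty,a]^n$. If not, a hyperplane separates the two sets. This
gives weights $t_i\ge0$ of sum $1$ such that
$F(\pi,\sum_it_ig_i)=\sum_it_iF(\pi,g_i)\ge a$ for all $\pi\in\Pi_0$, although
the infimum of the left side is at most $v$. The claim follows.

Thus the compact sets $\{\pi\in\Pi:F(\pi,g)\le a\}$, for $g\in\GC$ and $a>v$,
have the finite intersection property. Let $\pi$ belong to all of them. Then
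$\pi\in\Pi_0$, and the affine function \eqref{eq:F} is bounded above by $v$ on
the vector space $\GC$. Its linear part must vanish, so
\[
  \E_\pi[Yg]=\ell(g)\quad\text{for all }g\in\GC,
  \qquad\E_\pi[\varphi^*(X,Y)]\le v.
\]

\emph{Barycentre.} Let $P:=\pi\circ X^{-1}\in\PC$, write
$\E_\pi[Y\mid X]=Z(X)$, and define $\nu$ by $d\nu:=Z\,dP$. For $g\in\GC$ we
have $|\nu|(|g|)\le\E_\pi[|Yg|]<\infty$ and $\nu(g)=\E_\pi[Yg]=\ell(g)$.
Conditioning \eqref{eq:young} on $X$ for each rational $x$ gives
\[
  \E_\pi[\varphi^*(X,Y)\mid X]
  \ge\sup_{x\in\mathbb{Q}}\bigl(xZ(X)-\varphi(X,x)\bigr)=\varphi^*(X,Z(X))
  \quad\text{a.s.}
\]
Hence $J(\nu)\le\E_P[\varphi^*(\cdot,Z)]\le v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rock}]
Put $\beta_n:=\varphi(\cdot,n)^++\varphi(\cdot,-n)^+\in\Lb$. By convexity,
$\varphi(\cdot,x)\le\beta_n$ for $|x|\le n$. So $C_b(\Omega)$ is admissible,
and $I$ is finite on it.

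\emph{The two formulas.} A measure is determined by its values on
$C_b(\Omega)$, so \eqref{eq:conj} is \eqref{eq:main} with $\GC=C_b(\Omega)$
and $\ell=\nu$. This also gives ``$\ge$'' in \eqref{eq:max}. For attainment,
let $s$ be the right derivative of $t\mapsto I(tf)$ at $t=1$, and take
$\GC=\R f$ and $\ell(tf)=ts$ (note that $s=0$ if $f=0$). The left side of
\eqref{eq:main} is then $s-I(f)$, and we obtain $\nu$ with $\nu(f)=s$ and
$J(\nu)=s-I(f)$.

\emph{Mackey continuity.} Put $b:=\sup_{P\in\PC}\E_P[\varphi(\cdot,0)^+]$ and
$m_n(A):=\sup_{P\in\PC}\E_P[\beta_n\ind_A]$. The set
\[
  \Lambda:=\{\rho\in\ca(\Omega):\ n|\rho|(A)\le1+m_n(A)
  \text{ for all }n\ge1\text{ and Borel }A\}
\]
is absolutely convex and bounded in total variation. It is also tight.
Indeed, given $n$, we can choose first $k$ and then a compact set $K$ such
that
\[
  m_n(K^c)\le\sup_{P\in\PC}\E_P[(\beta_n-k)^+]+k\sup_{P\in\PC}P(K^c)\le1,
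\]
and then $|\rho|(K^c)\le2/n$ on $\Lambda$. By Lemma~\ref{lem:prok}, the set
$W:=\{f\in C_b(\Omega):\sup_{\rho\in\Lambda}|\rho(f)|\le1\}$ is a Mackey
neighbourhood of $0$.

Let $J(\nu)<\infty$. For $P\in\PC$ with $\nu\ll P$, integrate
\eqref{eq:young} with $y=d\nu/dP$ and $x=n\sgn(y)\ind_A$. Taking the infimum
over $P$, we find
\[
  n|\nu|(A)\le J(\nu)+b+m_n(A).
\]
The case $A=\emptyset$ shows that $J(\nu)+b\ge0$, and it follows that
$\nu/(1+b+J(\nu))\in\Lambda$. Thus $\nu(f)-J(\nu)\le1+b$ for $f\in W$, and
$I\le1+b$ on $W$ by \eqref{eq:max}. A finite convex function on a topological
vector space that is bounded above near one point is continuous everywhere
\cite[Ch.~5]{AB}.
\end{proof}

\section{Semistatic Robust Utility Maximisation}\label{sec:util}

Now let $\Omega=\R^N$, with coordinate process $S=(S_i)_{1\le i\le N}$ and a
constant $S_0=s_0$. A function $\xi$ on $\R^N$ has \emph{linear growth} if
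$|\xi|\le c\max(1,|S_1|,\dots,|S_N|)$ for some $c>0$. Let
$\mu_1,\dots,\mu_N\in\Prob(\R)$ have finite first moments. Denote by
$\MC_\mu$ the set of $Q\in\Prob(\R^N)$ under which $(S_i)_{0\le i\le N}$ is a
martingale and $S_i$ has law $\mu_i$ for $1\le i\le N$.

Let $\HC$ consist of the processes $H$ with $H_1$ constant and
$H_i=h_i(S_1,\dots,S_{i-1})$, $h_i\in C_b(\R^{i-1})$, for $i\ge2$. The gains
of semistatic strategies form the vector space
\begin{equation}\label{eq:G}
  \GC:=\Bigl\{\sum_{i=1}^NH_i(S_i-S_{i-1})
  +\sum_{i=1}^N\bigl(f_i(S_i)-\mu_i(f_i)\bigr):
  \ H\in\HC,\ f_i\in C_b(\R)\Bigr\}.
\end{equation}
Its elements are continuous and have linear growth.

Let $U:\R\to\R$ be concave and strictly increasing; this covers all the
utilities of \cite{Ow}. Its conjugate $V(y):=\sup_{x}(U(x)-xy)$ satisfies
$V\ge U(0)$, $V(0)=\sup U$, and $V(y)=\infty$ for $y<0$. Define $J_V$ and
$J_{V,\PC}$ by \eqref{eq:J} with $V$ in place of $\varphi^*$, and put
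\[
  u_\Psi(x):=\sup_{g\in\GC}\inf_{P\in\PC}\E_P[U(x+g-\Psi)].
\]

\begin{theorem}[Duality; {\cite[Th.~3.1]{Ow}}]\label{thm:util}
Suppose \eqref{eq:P} and
\begin{gather}
  \inf_{\lambda>0,\,Q\in\MC_\mu}J_{V,\PC}(\lambda Q)<\infty,\label{eq:fin}\\
  \lim_n\sup_{P\in\PC}\E_P\bigl[U(-\alpha|S_i|)^-\ind_{\{|S_i|>n\}}\bigr]=0
  \qquad\text{for all }\alpha>0,\ 1\le i\le N.\label{eq:ui}
\end{gather}
If $\Psi:\R^N\to\R$ is usc and has linear growth, then for every $x\in\R$,
\begin{equation}\label{eq:dual}
  u_\Psi(x)=\min_{\lambda>0,\,Q\in\MC_\mu}
  \bigl(J_{V,\PC}(\lambda Q)-\lambda\E_Q[\Psi]+\lambda x\bigr).
\end{equation}
\end{theorem}

The convex order condition on $(\mu_i)$ imposed in \cite{Ow} is equivalent to
$\MC_\mu\ne\emptyset$, which is implicit in \eqref{eq:fin}.

\begin{remark}[The sign in \eqref{eq:ui}]\label{rem:sign}
The statement in \cite{Ow} is printed with $U(\alpha|S_i|)^-$, whereas the
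proof and the exponential example there use \eqref{eq:ui}. The printed
condition always holds, because $U(\alpha|S_i|)^-$ is bounded and $\PC$ is
tight, and it does not suffice. For instance, take $N=1$, $s_0=0$,
$\mu_1(ds)=\frac12e^{-|s|}ds$, $\PC=\{\mu_1\}$, $U(x)=-e^{-x}$ and
$\Psi=|S_1|$. For every $h\in\R$ we have $|s|-hs\ge|s|$ on a half-line, so
$u_\Psi(0)=-\infty$. But the right side of \eqref{eq:dual} at $x=0$ is
$\min_{\lambda>0}(V(\lambda)-\lambda)=-e$.
\end{remark}

\subsection{Ramifications}

Since Proposition~\ref{prop:main} allows unbounded gains, other families of
static options need no approximation argument.

\begin{corollary}[General static positions]\label{cor:static}
For each $i$, let $\SC_i$ be a vector space of continuous functions on $\R$
with linear growth. Theorem~\ref{thm:util} remains true if $f_i$ ranges over
$\SC_i$ in \eqref{eq:G}, and $\MC_\mu$ is replaced throughout by the set of
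martingale measures $Q$ with $\E_Q[f(S_i)]=\mu_i(f)$ for all $f\in\SC_i$ and
all $i$.
\end{corollary}

The spaces $\SC_i$ may be finite-dimensional. If instead each $\SC_i$ is
spanned by the calls $(\cdot-K)^+$, $K\in\R$, then the dual set is again
$\MC_\mu$, because the right derivative of $K\mapsto\E_Q[(S_i-K)^+]$ is
$-Q(S_i>K)$. This recovers the duality with calls only of \cite{Ow}.

\subsection{Proofs of Theorem~\ref{thm:util} and Corollary~\ref{cor:static}}

\begin{proof}[Proof of Theorem~\ref{thm:util}]
The constant $x$ can be absorbed into $\Psi$, so we prove \eqref{eq:dual} for
$x=0$. We apply Proposition~\ref{prop:main} to the space \eqref{eq:G}, to
$\ell=0$, and to
\[
  \varphi(\omega,x):=-U(-x-\Psi(\omega)),\qquad\text{for which}\qquad
  \varphi^*(\omega,y)=V(y)-y\Psi(\omega).
\]

\emph{The hypotheses.} The function $\varphi$ is convex in $x$. It is usc in
$\omega$ because $\Psi$ is usc and $U$ is continuous and increasing. Since
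$U(-\alpha|S_i|)^-$ is bounded on $\{|S_i|\le n\}$, it belongs to $\Lb$ by
\eqref{eq:ui}. If $\xi$ is Borel and has linear growth with constant $c$,
then
\[
  U(\pm\xi)^-\le U(-c)^-+\sum\nolimits_{i\le N}U(-c|S_i|)^-,
  \qquad U(\xi)\le2U(0)+U(-\xi)^-,
\]
by monotonicity and concavity respectively, so $U(\xi)\in\Lb$. Thus
Assumption~\ref{as:phi} holds and $\GC$ is admissible. As $\GC=-\GC$,
Proposition~\ref{prop:main} gives
\[
  u_\Psi(0)=\min\bigl\{J_{\varphi^*,\PC}(\nu):\ \nu\in\ca(\R^N),\
  \GC\subset L_1(|\nu|),\ \nu|_{\GC}=0\bigr\}.
\]

\emph{The constraints.} Only $\nu\ge0$ need be considered, since $V=\infty$
on $(-\infty,0)$. A probability $Q$ integrates every element of $\GC$ if and
only if it integrates each $S_i$, because $S_i-s_0\in\GC$ and all gains have
linear growth. Such a $Q$ vanishes on the dynamic gains if and only if it is
a martingale measure. It vanishes on the static gains if and only if each
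$S_i$ has law $\mu_i$. So the relevant measures are $\nu=\lambda Q$ with
$\lambda\ge0$ and $Q\in\MC_\mu$. They integrate $\Psi$, and therefore
\begin{equation}\label{eq:ge0}
  u_\Psi(0)=\min_{\lambda\ge0,\,Q\in\MC_\mu}
  \bigl(J_{V,\PC}(\lambda Q)-\lambda\E_Q[\Psi]\bigr).
\end{equation}
This minimum is finite by \eqref{eq:fin}.

\emph{Exclusion of $\lambda=0$.} At $\lambda=0$ the expression in
\eqref{eq:ge0} equals $V(0)$, so we may assume that $V(0)<\infty$. By
convexity, $(V(y)-V(0))/y$ decreases as $y\downarrow0$, and its limit is
$-\infty$. Otherwise there would be an $a\in\R$ with $V(y)+ay\ge V(0)$ for
all $y>0$. The choice $y=U'_+(a)>0$ would then give $U(a)\ge\sup U$, which is
impossible for a strictly increasing $U$.

By \eqref{eq:fin}, there are $\lambda>0$, $Q\in\MC_\mu$ and $P\in\PC$ such
that $Z:=\lambda\,dQ/dP$ exists and $V(Z)\in L_1(P)$. As $P(Z>0)>0$, monotone
convergence yields
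\[
  \frac{J_V(t\lambda Q|P)-V(0)}{t}
  =\E_P\Bigl[\frac{V(tZ)-V(0)}{t}\Bigr]\longrightarrow-\infty
  \qquad(t\downarrow0).
\]
Hence $J_{V,\PC}(t\lambda Q)-t\lambda\E_Q[\Psi]<V(0)$ for small $t>0$, and the
minimum in \eqref{eq:ge0} is not attained at $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:static}]
The new gains again form a vector space of continuous functions with linear
growth. The only change in the preceding proof is that $Q$ vanishes on the
static gains if and only if $\E_Q[f(S_i)]=\mu_i(f)$ for all $f\in\SC_i$ and
all $i$.
\end{proof}

\end{document}
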